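# The sample complexity of testing for geometric invariance under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data is needed to test whether a regression function $f:\mathbb R^d\to\mathbb R$ is invariant under a closed group $G$ of orthogonal maps. We take $f$ to be 1-Lipschitz, the covariates standard Gaussian, and the noise Gaussian with variance known to within $\omega$. Alternatives lie at a fixed $L^2$ distance $\delta<1$ from the invariant functions. Here the asymmetric variation test of Christie and Aston, with one draw per observation, needs a sample exponential in $d$. We give a test that needs only a polynomial sample, and prove lower bounds for all tests.

Let $G$ be any transitive group of coordinate permutations, and exclude the values of $(\delta,\omega)$ at which the answer can jump. If $\omega<\delta^2$, the minimax sample size has order $\min(d^K,\mathrm{orb}_{K'})^{1/2}$, where $K=\lfloor\delta^{-2}\rfloor$, $K'=\lfloor(\delta^2-\omega)^{-1}\rfloor$ and $\mathrm{orb}_k$ counts orbits on $k$-tuples. If $\omega>\delta^2$, it has order $d^{K/2}$. The constants do not depend on $d$ or $G$. For arbitrary non-trivial closed groups we prove less precise bounds at small $\delta$. They show that, with known variance, a family of groups is testable from a bounded sample at every $\delta$ exactly when it has boundedly many independent invariant polynomials in each degree.

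## 1 Introduction

The label of an image may be unaffected by a shift, and a property of a network may be unaffected by renaming its vertices. A model that builds in such a symmetry saves data when the symmetry is real, and is biased when it is not.

Christie and Aston [1] proposed checking the symmetry before fitting the model. Their *asymmetric variation test* moves a covariate by a group element and finds its nearest neighbour in the sample. It then asks whether the two responses differ by more than smoothness and noise allow. They establish consistency on a fixed space when the bound on the noise is tight, and remark that some slack in this bound could be tolerated.

This leaves two questions. How many observations does the best test need when the dimension is large? How accurately must the noise be known? We study both for Lipschitz functions of Gaussian covariates, the setting of the main simulations in [1]. For permutation groups that move at least a fixed power of $d$ of the coordinates, we answer them up to constants, away from the jump values of the parameters.

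The answer depends on a count of invariants. With known noise variance, invariance under relabelling the vertices of a weighted graph can be tested from a sample whose size does not grow with the graph. This remains true while the uncertainty in the variance is below $\delta^2$. Once it exceeds $\delta^2$, the required sample has order $d^{\lfloor1/\delta^2\rfloor/2}$ (for non-integer $1/\delta^2$).

## 2 Background and our contributions

We observe i.i.d. pairs
$$X_i\sim\gamma=N(0,I_d),\qquad Y_i=f(X_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,s^2),$$
with $\epsilon_i$ independent of $X_i$. The function $f$ is 1-Lipschitz. The variance $s^2$ is unknown but lies in a given interval $[\sigma^2,\sigma^2+\omega]$, with $\sigma,\omega\ge0$. Other Lipschitz constants and isotropic Gaussian designs reduce to this case by scaling. We write $\mathbb E_{f,s^2}$ for expectation in this model, and $\|\cdot\|$ for the norm of $L^2(\gamma)$.

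Throughout, $G$ is a non-trivial closed subgroup of $O(d)$ with Haar probability measure $dg$. The average $S_Gf(x)=\int f(gx)\,dg$ is the orthogonal projection onto the invariant functions. For $\delta\in(0,1)$ we test
$$H_0:f=S_Gf\qquad\text{against}\qquad H_1:\|f-S_Gf\|\ge\delta .$$
The **sample complexity** $n^*$ is the least $n\ge1$ for which some test has worst-case type I and type II errors summing to at most $1/10$. The constants in $c$, $C$ and $\asymp$ may depend on $\delta,\sigma,\omega$ and on the parameters $\beta,\tau$ below. They never depend on $d$ or $G$.

Let $\mathcal P_k^G$ be the space of invariant polynomials of degree at most $k$. Let $\mathcal P_k^\perp$ be its orthogonal complement among all polynomials of degree at most $k$. Put
$$D_k=\dim\mathcal P_k^G,\qquad D_k^\perp=\dim\mathcal P_k^\perp,\qquad K=\Big\lfloor\frac1{\delta^2}\Big\rfloor,\qquad K'=\Big\lfloor\frac1{\delta^2-\omega}\Big\rfloor .$$
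When $\omega\ge\delta^2$ we set $D_{K'}=\infty$.

Symmetry tests for regression are developed further in [2]. Tests for distributional and conditional symmetry appear in [3, 4], and held-out tests are used for symmetry discovery in [5]. We know of no earlier result that gives the minimax dependence on $d$ and $G$ for the problem above. The gain from a *known* symmetry in kernel regression is quantified through invariant polynomials in [6, 7]. Blais and Yoshida [8] characterise the constant-sample testable properties of Boolean functions on finite sets, with no smoothness assumption.

Two lines of work are closest to our methods. In linear regression, the explained variance can be estimated from about $\sqrt d$ observations [9, 10], and this is optimal [11]. Our test applies that statistic to polynomial features. Bizeul and Klartag [12] estimate Lipschitz functions by Hermite projection, and use random polynomials to bound their metric entropy from below. This gives an exponent of order $1/\delta^2$ up to a constant factor, with no group present. For testing we need the exact degree, and we need invariant and non-invariant functions whose data have nearly the same law.

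Our contributions are as follows.

- In Section 3 we give a test that needs at most $C\min(D_K^\perp,D_{K'})^{1/2}$ observations, for every $G$.
- In Section 4.1 we show that no test improves on this, for generic $(\delta,\omega)$ and under two conditions on $G$. Both conditions hold for permutation groups that move at least $d^\beta$ coordinates.
- In Section 4.2 we prove a lower bound for every $G$ at small $\delta$. It characterises the families of groups that admit dimension-free tests.

## 3 Hermite Residual Test

### 3.1 Methodology

A Lipschitz function has little energy in high Hermite degrees. An alternative must therefore have a non-invariant component of low degree. It must also leave a larger residual than any null function after projection onto invariant polynomials. We use whichever of these two signals is cheaper to measure.

Take $2n$ observations and put $\tilde Y_i=Y_i-Y_{n+i}$ for $i\le n$. For a space $E$ of polynomials with orthonormal basis $(p_a)$, define
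$$U(E)=\binom n2^{-1}\sum_{i<j}\tilde Y_i\tilde Y_j\sum_ap_a(X_i)p_a(X_j).$$

**Algorithm 1 (Hermite residual test).**

1. If $D_K^\perp\le D_{K'}$, reject when $U(\mathcal P_K^\perp)>\frac12\big(\delta^2-\frac1{K+1}\big)$.
2. Otherwise, reject when
$$\frac1{2n}\sum_{i\le n}\tilde Y_i^2-\sigma^2-U(\mathcal P_{K'}^G)>\frac12\Big(\delta^2+\omega+\frac1{K'+1}\Big).$$

### 3.2 Sample size of this test

**Proposition 1.** *For every $G$, Algorithm 1 achieves $n^*\le C\min(D_K^\perp,D_{K'})^{1/2}$. In particular $n^*\le Cd^{K/2}$.*

The proof uses only the mean, variance and fourth moment of the noise. Nearest neighbours behave very differently.

**Proposition 2.** *Run the asymmetric variation test [1, Algorithm 1] with the bound $V(x,y)=|x-y|$, any threshold $t>0$, any law for $g$, and $m$ draws. For every 1-Lipschitz $f$, it returns the $p$-value $1$ with probability at least $1-3mn\exp\{-d/(16(1+s^2))\}$.*

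Both proofs are in Appendix A.

## 4 Lower Bounds for All Tests

### 4.1 Groups for which the test is optimal

Call $(\delta,\omega)$ **generic** if $\delta^{-2}\notin\mathbb N$ and one of the following holds: $\omega>\delta^2$; or $\omega<\delta^2$ and $(\delta^2-\omega)^{-1}\notin\mathbb N$. Write $M_k=\int|\operatorname{tr}g|^k\,dg$.

**Theorem 3.** *Let $(\delta,\omega)$ be generic and $\beta\in(0,1]$. Suppose that*

- *(A) $D_K^\perp\ge\beta d^{K-1+\beta}$;*
- *(B) if $\omega<\delta^2$, then $D_{K'}\ge\beta M_{K'}$.*

*Then $n^*\asymp\min(D_K^\perp,D_{K'})^{1/2}$.*

For a permutation group, let $\mathrm{orb}_k$ be its number of orbits on $\{1,\dots,d\}^k$.

**Corollary 4.** *Let $(\delta,\omega)$ be generic. Let $G$ be a group of coordinate permutations that moves $\ell\ge d^\beta$ coordinates. Then*
$$n^*\asymp\begin{cases}\min\big(\ell d^{K-1},\ \mathrm{orb}_{K'}\big)^{1/2}&\text{if }\omega<\delta^2,\\[2pt] (\ell d^{K-1})^{1/2}&\text{if }\omega>\delta^2.\end{cases}$$

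### 4.2 Arbitrary groups

**Theorem 5.** *For each $\tau\in(0,1)$ there is $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$, all $d$ and all $G$. Put $k=\lfloor(1-\tau)/\delta^2\rfloor$ and $\lambda^2=(1+\tau)\delta^2$.*

1. *If $\omega\ge\lambda^2$, then $n^*\ge c\,d^{k/2}$.*
2. *If $\omega<\lambda^2$, then $n^*\ge c\min(d^{k/2},D_j^{1-\tau})$ for every integer $j\ge0$ with $2j(\lambda^2-\omega)<1$.*

With known variance, this places $n^*$ between $c\min(d^{k/2},D_{\lfloor k/2\rfloor}^{1-\tau})$ and $CD_K^{1/2}$.

**Corollary 6.** *Let $G_d\le O(d)$ be a sequence of non-trivial closed groups.*

1. *Let $\omega=0$. Then $\sup_dn^*<\infty$ for every $\delta$ if and only if $\sup_dD_j(G_d)<\infty$ for every $j$.*
2. *Suppose that $\omega>0$ is fixed, or that each $G_d$ acts only on the first two coordinates. Then both $\liminf_d$ and $\limsup_d$ of $\log n^*/\log d$ equal $(1+o(1))/(2\delta^2)$ as $\delta\to0$.*

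### 4.3 Idea of the proofs

We make both hypotheses imitate pure noise. Take a random Hermite polynomial of degree $k$ whose covariance is spread evenly over $N$ dimensions, and normalise it to have unit variance at each point. Its values at $c\sqrt N$ random points are nearly independent standard Gaussians. We show that it is also $(\sqrt k+o(1))$-Lipschitz outside a set too small to be sampled. It can therefore be used with any amplitude below $1/\sqrt k$.

Invariant polynomials then give null functions, and their orthogonal complement gives alternatives. General groups need two further steps. If there are too few non-invariant polynomials, we twist an invariant one without changing its pointwise law. If the invariant polynomials are not evenly spread, we build new ones from products of equivariant polynomials. The proofs are in Appendices B and C.

## 5 Examples

Table 1 applies Corollary 4, with $\delta^{-2}$ not an integer.

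**Table 1.** Order of $n^*$ for some permutation groups.

| Symmetry | order of $\mathrm{orb}_k$ | $\omega=0$ | $\omega>\delta^2$ |
|---|---|---|---|
| Rotations and reflections of a square image with $d$ pixels | $d^k$ | $d^{K/2}$ | $d^{K/2}$ |
| Translations of a periodic image | $d^{k-1}$ | $d^{(K-1)/2}$ | $d^{K/2}$ |
| Permutations within $p$ equal blocks of size at least 2 | $p^k$ | $p^{K/2}$ | $d^{K/2}$ |
| All coordinate permutations | $1$ | $1$ | $d^{K/2}$ |
| Vertex relabellings of a graph with $d$ edge weights | $1$ | $1$ | $d^{K/2}$ |

Groups differ in how much uncertainty about the noise they tolerate. For translations, the saving of $\sqrt d$ is lost once $\omega>\delta^2-1/(K+1)$. In the last two rows, $n^*$ stays bounded for every $\omega<\delta^2$.

The simulations in [1] use quarter turns of the first two coordinates. By Corollary 6, the exponent of $d$ for that group is asymptotic to $1/(2\delta^2)$ as $\delta\to0$, even for noiseless data.

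## 6 Conclusion

**Comparison of tests.** Under Gaussian design, the exponential cost of nearest neighbours can be reduced to a polynomial one. Under the conditions of Theorem 3, only the constant can be improved further.

**Testing in the other direction.** Christie and Aston ask about taking $\|f-S_Gf\|\ge\delta$ as the null hypothesis. Our criterion treats the two errors symmetrically, so every bound above also applies to testing that null against exact invariance.

**Computational complexity.** For a permutation group, orbit sums of Hermite products form an orthogonal basis of $\mathcal P_k^G$. The orbits can be found from generators by a graph search. For fixed $\delta$ and $\omega$, Algorithm 1 therefore runs in time polynomial in $n$, $d$ and the number of generators.

**Limitations.** We use the Gaussian design throughout, and we do not track how the constants depend on $\delta$ and $\omega$. For groups outside Theorem 3, the upper and lower bounds need not match. We treat real responses and invariance only.

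**Future work.** It would be interesting to know whether condition (B) can be dropped, and to treat equivariant maps whose output dimension grows with $d$.

## A Appendix: Proofs for Section 3

We use Gaussian hypercontractivity [13, Chapter 5]. A polynomial $p$ of degree at most $m$ in jointly Gaussian variables satisfies $\|p\|_q\le(q-1)^{m/2}\|p\|_2$ for $q\ge2$. Consequently $\|p\|_q\le C(q,m)\|p\|_1$. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

*Proof of Proposition 1.* Let $f=\sum_jf_j$ be the decomposition by Hermite degree, and put $\bar f=f-f_0$. Since $\sum_jj\|f_j\|^2=\mathbb E|\nabla f(X)|^2\le1$, we have $\|\bar f\|\le1$ and
$$\sum_{j>k}\|f_j\|^2\le\frac1{k+1}.\tag{1}$$
As $G$ is orthogonal, $S_G$ preserves each Hermite degree.

The pairs $(X_i,\tilde Y_i)$ are i.i.d., with $\mathbb E(\tilde Y\mid X)=\bar f(X)$ and $\frac12\mathbb E\tilde Y^2=\|\bar f\|^2+s^2$. Gaussian concentration gives $\mathbb E\tilde Y^4\le C$.

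Let $E$ consist of polynomials of degree at most $k$. Then $\mathbb EU(E)=\|\Pi_E\bar f\|^2$. The kernel $k_E(x,y)=\sum_ap_a(x)p_a(y)$ has degree at most $2k$, and $\mathbb Ek_E(X_1,X_2)^2=\dim E$. The variance formula for U-statistics, Cauchy–Schwarz and hypercontractivity give
$$\operatorname{Var}U(E)\le\frac4n\mathbb E\big[\tilde Y^2(\Pi_E\bar f)(X)^2\big]+\frac4{n^2}\mathbb E\big[\tilde Y_1^2\tilde Y_2^2k_E(X_1,X_2)^2\big]\le C\Big(\frac1n+\frac{\dim E}{n^2}\Big).$$

In step 1 the statistic has mean $0$ under $H_0$. By (1), its mean under $H_1$ is at least $\delta^2-1/(K+1)>0$.

In step 2 the statistic has mean $\|\bar f-\Pi_{\mathcal P^G_{K'}}\bar f\|^2+s^2-\sigma^2$. This is at least $\delta^2$ under $H_1$. By (1), it is at most $1/(K'+1)+\omega<\delta^2$ under $H_0$.

Each threshold is the midpoint of the corresponding gap. Chebyshev's inequality with $n\ge C\sqrt{\dim E}$ finishes the proof. ∎

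*Proof of Proposition 2.* Each draw picks $g$ and an index $I$ independently of the data. It lets $J$ index the sample point nearest to $gX_I$, and records an exceedance if $|Y_I-Y_J|-|gX_I-X_J|\ge t$. There is no exceedance when $J=I$.

For $i\ne I$ we have $gX_I-X_i\sim N(0,2I_d)$. This vector has norm less than $\sqrt d$ with probability at most $e^{-d/16}$. By Gaussian concentration, $|Y_I-Y_i|>\sqrt d$ with probability at most $2e^{-d/(4(1+s^2))}$.

Take a union bound over $i$ and over the draws. With the stated probability there is no exceedance, and the $p$-value is then $1$. ∎

## B Appendix: Lipschitz Functions that Imitate Noise

Let $\mathcal S^k$ be the space of symmetric tensors in $(\mathbb R^d)^{\otimes k}$. Let $T\mapsto H_T$ be the standard isometry from $\mathcal S^k$ onto the Hermite polynomials of degree exactly $k$. It commutes with $O(d)$, and $\partial_iH_T=\sqrt k\,H_{T(i,\cdot)}$.

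We use the diagram formula [13, Chapter 3]. Up to a factor depending only on the degrees, the expectation of a product of polynomials $H_T(X)$ is a sum of full contractions of their tensors. The sum runs over all pairings of the indices in which no two indices of the same factor are paired.

For an operator $\Sigma$ on $(\mathbb R^d)^{\otimes k}$, let $\Sigma_r$ be its partial trace over the last $k-r$ factors. Partial traces preserve the trace and the semidefinite order, and do not increase the trace norm.

For $k\ge1$ and $\beta\in(0,1]$, call $\Sigma$ **$(N,\beta)$-flat of order $k$** if it is positive semidefinite, has trace $1$ and range in $\mathcal S^k$, and satisfies
$$\|\Sigma\|_{\rm op}\le1/N,\qquad\|\Sigma_r\|_{\rm op}\le\eta:=N^{-\beta}\quad(1\le r\le k).$$

Fix such a $\Sigma$. For $T\sim N(0,\Sigma)$, put
$$c(x,y)=\mathbb E\,H_T(x)H_T(y),\qquad v(x)=c(x,x).$$
Let $X,X'\sim\gamma$ be independent of each other and of $T$. Then $\mathbb Ev(X)=1$ and $\mathbb Ec(X,X')^2=\operatorname{tr}\Sigma^2\le1/N$. In this appendix, $o(1)$ refers to $N\to\infty$ and is uniform in $d$, $G$ and $\Sigma$.

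The first lemma uses the contraction estimates behind the fourth moment theorem [14–16].

**Lemma 7.** *Let $B_l$ be $\nabla^lH_T(X)$, arranged as a $d\times d^{l-1}$ matrix. Each of*
$$\mathbb E\big(|\nabla H_T(X)|^2-k\big)^2,\qquad\mathbb E\operatorname{tr}\big((B_lB_l^\top)^2\big)\ \ (2\le l\le k),\qquad\mathbb E(v(X)-1)^2$$
*is at most $C_k\eta$.*

*Proof.* Let $T_{(r)}$ be $T$ arranged as a $d^r\times d^{k-r}$ matrix, and put $\kappa(T)=\sum_{r=1}^{k-1}\|T_{(r)}^\top T_{(r)}\|_F^2$.

Write $T_{(r)}=\sum_i\xi_iA_i$ with independent standard Gaussians $\xi_i$. Then $\sum_iA_iA_i^\top=\Sigma_r$ and $\sum_iA_i^\top A_i=\Sigma_{k-r}$. Wick's formula gives
$$\mathbb E\|T_{(r)}^\top T_{(r)}\|_F^2=\operatorname{tr}\Sigma_r^2+\operatorname{tr}\Sigma_{k-r}^2+\sum_{i,j}\operatorname{tr}\big((A_iA_j^\top)^2\big).$$
The last sum is at most $\sum_{i,j}\|A_iA_j^\top\|_F^2=\operatorname{tr}\Sigma_{k-r}^2$. Hence $\mathbb E\kappa(T)\le3k\eta$.

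Consider a full contraction of four copies of $T$ along a connected multigraph without loops. Some two copies are joined by $r$ edges with $1\le r<k$. Counting edges shows that the other two are also joined by $r$ edges. By Cauchy–Schwarz, the contraction has absolute value at most $\kappa(T)$.

Now fix $T$ and apply the diagram formula. Every term of $\mathbb E_X\operatorname{tr}((B_lB_l^\top)^2)$ is such a contraction, since the derivative indices already join the four copies in a cycle. This proves the second bound.

Every term of $\operatorname{Var}_X|\nabla H_T|^2$ is also such a contraction, since the disconnected terms make up the square of the mean. That mean is $k|T|^2$. As $\mathbb E|T|^2=1$ and $\operatorname{Var}|T|^2=2\operatorname{tr}\Sigma^2\le2\eta$, the first bound follows.

Finally, $\operatorname{Var}v(X)=\mathbb E\operatorname{Cov}_X(H_T^2,H_{T'}^2)$, where $T'$ is an independent copy of $T$. In each term the two copies of $T$ share $k-r$ edges for some $r\ge1$, and so do the two copies of $T'$. After averaging over $T$ and $T'$, the term pairs $\Sigma_r$ with a re-indexed copy of itself. It is therefore at most $\|\Sigma_r\|_F^2\le\eta$ in absolute value. ∎

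From now on let $T=(T_1,T_2,T_3)$ consist of three independent $N(0,\Sigma)$ tensors. Put
$$P=(H_{T_1},H_{T_2},H_{T_3}),\qquad Z=P/\sqrt v .$$
The polynomial $v$ is positive almost everywhere, and we set $Z=0$ on its zero set. Wherever $v(x)>0$, we have $Z(x)\sim N(0,I_3)$.

**Lemma 8.** *There are open sets $A_T\subseteq\mathbb R^d$, jointly measurable in $(x,T)$, with $\mathbb E\gamma(A_T^c)=o(1/N)$. For large $N$, on $A_T$ we have $v\ge1/2$ and $|Z|\le2\sqrt N$, and $Z$ is $(\sqrt k+o(1))$-Lipschitz. If the range of $\Sigma$ consists of invariant tensors, then $A_T$ and $Z$ are invariant.*

*Proof.* Put $\theta=\eta^{1/8}$ and $R=\theta^{-1/(4k)}\le\sqrt N$. Let $J$ be the $3\times d$ Jacobian of $P$. Define $A_T$ by the following conditions at $x$:

- $|P|^2<R^2$;
- $\|JJ^\top-kI_3\|_F^2<\theta^2$;
- $\operatorname{tr}((B_lB_l^\top)^2)<\theta^4$, for each component of $P$ and $2\le l\le k$;
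- $|\nabla^l(v-1)|^2<\theta^2$, for $0\le l\le2k$.

Each left side is a non-negative polynomial in $(X,T)$ whose degree is bounded in terms of $k$. The first has mean $3$. The others have mean at most $C\eta$ by Lemma 7. For the off-diagonal entries of $JJ^\top$, apply that lemma to $(T_a\pm T_b)/\sqrt2$ and polarise. For the last condition, use $\|\nabla^lu\|^2\le(2k)^l\|u\|^2$, which holds for polynomials $u$ of degree at most $2k$.

Thus each mean is at most $CN^{-c}$ times its threshold, with $c>0$ depending only on $k$ and $\beta$. Hypercontractivity and Markov's inequality with a high moment give $\mathbb E\gamma(A_T^c)=o(1/N)$.

Take $N$ so large that $\theta<1/2$. On $A_T$ we then have $v\ge1/2$ and $|Z|\le2R$. Let $x,y\in A_T$. If $|x-y|\ge4R$, then $|Z(x)-Z(y)|\le|x-y|$.

Otherwise, expand the polynomials $P$ and $v$ at $x$. The third condition gives $\|B_l\|_{\rm op}<\theta$, so
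$$|P(y)-P(x)|\le\big(\sqrt{k+\theta}+C\theta R^{k-1}\big)|y-x|,\qquad|v(y)-v(x)|\le C\theta R^{2k-1}|y-x|.$$
Consequently
$$|Z(y)-Z(x)|\le\frac{|P(y)-P(x)|}{\sqrt{1-\theta}}+CR\,|v(y)-v(x)|\le\big(\sqrt k+C\theta R^{2k}\big)|y-x|,$$
and $\theta R^{2k}=\sqrt\theta\to0$.

If $P$ and $v$ are invariant, so are all the conditions defining $A_T$. ∎

The next lemma breaks a symmetry while keeping an exactly Gaussian law at each point. Below, $\zeta\sim N(0,I_3)$.

**Lemma 9.** *For each $\tau\in(0,1)$ there is a constant $\Lambda(\tau)$ with the following property. For all $d$ and $G$ there are a field of unit vectors $a:\mathbb R^d\to\mathbb R^3$ and a function $\Psi:\mathbb R^d\times\mathbb R^3\to\mathbb R$ such that:*

1. *$\Psi(x,\zeta)\sim N(0,1)$ for every $x$, and $|\Psi(x,z)|\le|z|$;*
2. *$|\Psi(x,z)-\Psi(x',z')|\le\Lambda|x-x'|+(1+\tau)|z-z'|$;*
3. *$\mathbb E(\Psi(x,\zeta)-\langle a(x),\zeta\rangle)^2\le\tau^2$ for every $x$;*
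4. *$\|S_Ga\|\le\tau$.*

*Proof.* Take $g\ne I$ in $G$. It preserves a subspace $F$ of dimension one or two in which it fixes no non-zero vector. Identify $F$ with a subspace of $\mathbb R^2$, and write $x_F$ for the projection of $x$ onto $F$. With $L=2/\tau^2$, put
$$a(x)=\frac{(Lx_F,1)}{\sqrt{1+L^2|x_F|^2}}.$$
This field is $L$-Lipschitz. Its first two coordinates $b$ satisfy $b(gx)=g\,b(x)$. Invariance of Haar measure gives $S_Gb(x)=g\,S_Gb(x)$, so $S_Gb=0$. Therefore
$$\|S_Ga\|^2\le\mathbb E(1+L^2\zeta_1^2)^{-1}\le2/L=\tau^2,$$
which is property 4.

For $t\in[0,1]$, let $a_t(x)$ be the unit vector in the direction of $ta(x)+(1-t)e_3$. The latter vector has length at least $1/\sqrt2$. So $a_t(x)$ is $\sqrt2L$-Lipschitz in $x$ and $2$-Lipschitz in $t$.

Choose $r_0>0$ with $4\,\mathbb E|\zeta|^2\mathbf 1\{|\zeta|>r_0\}\le\tau^2$. Let $t(r)=1$ for $r\le r_0$, and $t(r)=(1-\frac\tau2\log(r/r_0))_+$ for $r>r_0$. Define
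$$\Psi(x,z)=\langle a_{t(|z|)}(x),z\rangle .$$

Property 1 holds because $\zeta/|\zeta|$ is uniform and independent of $|\zeta|$. Property 3 follows from the choice of $r_0$. The gradient of $\Psi$ in $z$ has norm at most $1+2|z||t'(|z|)|\le1+\tau$ almost everywhere. For $|z|\ge r_0e^{2/\tau}$, $\Psi$ does not depend on $x$. So property 2 holds with $\Lambda=\sqrt2Lr_0e^{2/\tau}$. ∎

We can now compare each hypothesis with pure noise.

**Proposition 10.** *Let $\Sigma$ be $(N,\beta)$-flat of order $k$. Let $\lambda>0$, $s\ge0$ and $\tau\in(0,1)$. Let $\psi$ be a test based on $n\le\sqrt N/100$ observations, and put $q=\mathbb E_{0,s^2+\lambda^2}\psi$. The following hold once $N\ge N_0(k,\beta,\lambda,\delta,\tau)$.*

- *(a) Suppose the range of $\Sigma$ consists of invariant tensors and $\lambda\sqrt k<1$. Then some invariant 1-Lipschitz $f$ has $\mathbb E_{f,s^2}\psi\ge q-1/5$.*
- *(b) Suppose the range is orthogonal to the invariant tensors, $\lambda\sqrt k<1$ and $\lambda>\delta$. Then some 1-Lipschitz $f$ with $\|f-S_Gf\|\ge\delta$ has $\mathbb E_{f,s^2}\psi\le q+1/5$.*
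- *(c) The conclusion of (b) also holds if the range consists of invariant tensors, $\lambda(\Lambda(\tau)+(1+\tau)\sqrt k)<1$ and $\lambda(1-6\tau)>\delta$.*

*Proof.* In case (c), take $a$ and $\Psi$ from Lemma 9. In cases (a) and (b), take $a=e_3$ and $\Psi(x,z)=z_3$. These satisfy properties 1–3 of that lemma with $\tau=\Lambda=0$, and we use those values in these two cases. Put $\phi_T(x)=\Psi(x,Z(x))$.

*Step 1: the data look like noise.* Given $X_1,\dots,X_n$, the three components of $(Z(X_i))_{i\le n}$ are independent $N(0,\Gamma)$ vectors, where
$$\Gamma_{ij}=c(X_i,X_j)\big/\sqrt{v(X_i)v(X_j)}.$$
If $\|\Gamma-I\|_F\le1/2$, their joint Kullback–Leibler divergence from the standard Gaussian law is at most $\frac32\|\Gamma-I\|_F^2$. By Pinsker's inequality, the total variation distance is at most $2\|\Gamma-I\|_F$. This bound is trivially true when $\|\Gamma-I\|_F>1/2$.

When all $v(X_i)\ge1/2$, we have $\|\Gamma-I\|_F^2\le4\sum_{i\ne j}c(X_i,X_j)^2$. The expected distance is therefore at most
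$$4n/\sqrt N+n\,\mathbb P(v(X)<1/2)\le0.05 .$$
If the $Z(X_i)$ are replaced by independent copies of $\zeta$, property 1 makes the responses $\lambda\phi_T(X_i)+\epsilon_i$ i.i.d. $N(0,\lambda^2+s^2)$ and independent of the covariates. Hence $p(T):=\mathbb E_{\lambda\phi_T,s^2}\psi$ satisfies
$$|\mathbb Ep(T)-q|\le0.05.\tag{2}$$

*Step 2: Lipschitz extension.* By Lemma 8 and property 2, $\lambda\phi_T$ is 1-Lipschitz on $A_T$ for large $N$. When $A_T$ is non-empty, extend it by
$$x\mapsto\inf_{y\in A_T}\{\lambda\phi_T(y)+|x-y|\},$$
and truncate the result at $\pm2\lambda\sqrt N$. This gives a 1-Lipschitz function $f_T$ equal to $\lambda\phi_T$ on $A_T$. In case (a), $f_T$ is invariant. Moreover,
$$\|f_T-\lambda\phi_T\|\le2\lambda\sqrt{N\gamma(A_T^c)}+\lambda\|\phi_T\mathbf 1_{A_T^c}\|.$$
The right side tends to zero in probability, by Lemma 8, Cauchy–Schwarz and $\mathbb E\phi_T(X)^4=3$.

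*Step 3: separation in cases (b) and (c).* The map $P\mapsto W=(I-S_G)\langle a,P\rangle$ is a linear contraction in $L^2(\gamma)$. So $W$ is a centred Gaussian vector whose covariance has norm at most $1/N$. Its covariance has trace at most $\mathbb E\|\langle a,P\rangle\|^2=1$. Thus $\operatorname{Var}\|W\|^2\le2/N$.

In case (b), $\mathbb E\|W\|^2=1$. In case (c), $P$ is invariant, so $W=\langle a-S_Ga,P\rangle$. Lemma 7 and property 4 then give
$$\mathbb E\|W\|^2=\int|a-S_Ga|^2v\,d\gamma\ge1-\tau^2-o(1).$$

Next, $\mathbb E\|\langle a,Z-P\rangle\|^2=\mathbb E(1-\sqrt{v(X)})^2=o(1)$. By property 3 and Markov's inequality, $\|\phi_T-\langle a,Z\rangle\|\le5\tau$ with probability at least $24/25$. Combining these facts with Step 2, with probability at least $0.95$ we have
$$\|f_T-S_Gf_T\|\ge\lambda(1-6\tau-o(1))\ge\delta .$$

*Step 4: choosing $T$.* In each case there is an event of probability at least $0.9$ on which $\gamma(A_T^c)\le1/N$ and $f_T$ belongs to the required hypothesis. On this event, $|\mathbb E_{f_T,s^2}\psi-p(T)|\le n/N\le0.01$.

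By (2), the event contains a $T$ with $p(T)\le(q+0.05)/0.9\le q+0.17$. This proves (b) and (c). Applying the same argument to $1-\psi$ proves (a). ∎

## C Appendix: Proofs for Section 4

It remains to find flat operators. Put $m_k=\dim(\mathcal S^k)^G$, so that $D_k=m_0+\dots+m_k$. The projection onto all invariant tensors is $\int g^{\otimes k}dg$. Hence $m_k\le\int(\operatorname{tr}g)^kdg\le M_k$.

**Lemma 11.** *Fix $k\ge1$ and $\beta\in(0,1]$.*

1. *If $E\subseteq\mathcal S^k$ has dimension $N\ge d^{k-1+\beta}$, then $\Pi_E/N$ is $(N,\beta/k)$-flat.*
2. *Suppose $D_k\ge\beta M_k$, and $D_k$ is large in terms of $k$ and $\beta$. Then $m_k\ge D_k/2$, and $\Pi_{(\mathcal S^k)^G}/m_k$ is $(m_k,1/(2k))$-flat.*

*Proof.* For part 1, $\Pi_E\preceq I$ gives $\|(\Pi_E)_r\|_{\rm op}\le d^{k-r}$. Also $d^{k-1}/N\le d^{-\beta}\le N^{-\beta/k}$, because $N\le d^k$.

For part 2, Jensen's inequality gives $m_j\le M_j\le M_k^{j/k}$ for $j\le k$. So $M_k$ is large, and
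$$D_k-m_k\le kM_k^{1-1/k}\le D_k/2 .$$
In particular $M_k\le2m_k/\beta$. Now $\Pi_{(\mathcal S^k)^G}\preceq\int g^{\otimes k}dg$. The partial trace of the right side is $\int(\operatorname{tr}g)^{k-r}g^{\otimes r}dg$, which has norm at most
$$M_{k-r}\le M_k^{1-1/k}\le(2/\beta)\,m_k^{1-1/k}.$$
For large $m_k$ this is at most $m_k^{1-1/(2k)}$. ∎

For a general group we first lower the degree until the partial traces are small. This step is an equivariant analogue of regularity decompositions for Gaussian polynomials, such as that of [17].

**Lemma 12.** *For $k\ge1$ and $\tau\in(0,1)$ there are $\beta\in(0,1]$ and $D_*$ with the following property. Whenever $D=D_k\ge D_*$, there is a $(D^{2-2\tau},\beta)$-flat operator of order at most $2k$ whose range consists of invariant tensors.*

*Proof.* Call a $G$-stable subspace $E\subseteq\mathcal S^j$ a *block* if it is a sum of copies of one irreducible real representation $W$. For a block, write $e=\dim E$ and $\rho_r=(\Pi_E)_r/e$. Put $b=\tau/(5\cdot4^k)$ and $w_t=D^{b4^t}$. Then $w_{t+1}=w_t^4$ and $w_k=D^{\tau/5}$.

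*Step 1: a block with small partial traces.* At stage $t$ we hold a block with
$$j\le k-t,\qquad\dim W\le w_t,\qquad e\ge\frac{D}{(k+1)\prod_{i<t}w_i^7}\ge\frac{D^{1-3\tau/5}}{k+1}.\tag{3}$$
At stage $0$, take the largest of the spaces $(\mathcal S^j)^G$ with $j\le k$. At stage $t$, write $w=w_t$, and stop if $\|\rho_r\|_{\rm op}\le w^{-3}$ for all $1\le r\le j$.

Otherwise, let $F$ be the top eigenspace of some $\rho_r$ that violates this bound. It is $G$-stable, and $\dim F\le w^3$ because $\operatorname{tr}\rho_r=1$. Let $E'\subseteq\mathcal S^{j-r}$ be spanned by the contractions of elements of $E$ with elements of $F$.

The operator $(\Pi_F\otimes I)\Pi_E(\Pi_F\otimes I)$ has norm at most $1$ and range in $F\otimes E'$. Its trace is $e\operatorname{tr}(\Pi_F\rho_r)\ge e\dim F/w^3$. Therefore $\dim E'\ge e/w^3$.

The space $E'$ is an equivariant image of $F\otimes E$, so its irreducible constituents all occur in $F\otimes W$. There are at most $w^4$ types, each of dimension at most $w^4$. Some isotypic component of $E'$ thus has dimension at least $e/w^7$, and it satisfies (3) at stage $t+1$.

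For large $D$, (3) forces $e>1$ and hence $j\ge1$. So the process stops at some stage $t<k$. We obtain a block satisfying (3), with
$$D^b\le w\le D^{\tau/5},\qquad\dim W\le w,\qquad\|\rho_r\|_{\rm op}\le w^{-3}\quad(1\le r\le j).$$

*Step 2: invariants from products.* Let $\Pi=\frac1{(2j)!}\sum_\pi\pi$ be the projection onto $\mathcal S^{2j}$, where $\pi$ permutes the tensor factors. Put
$$\Omega=\Pi\;\Pi_{(E\otimes E)^G}\;\Pi .$$
This is positive semidefinite and has norm at most $1$. Its range consists of invariant symmetric tensors. With $R^g=g^{\otimes j}\Pi_E$,
$$\operatorname{tr}\Omega=\frac1{(2j)!}\sum_\pi\int\operatorname{tr}\big(\pi(R^g\otimes R^g)\big)\,dg .$$
Multiplying $R^g$ on either side by a permutation of its $j$ factors leaves it unchanged. The integrand therefore equals $\operatorname{tr}((R^g_r)^2)$, where $r$ is the number of factors that $\pi$ moves from the first half to the second.

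A proportion $\binom{2j}j^{-1}\ge4^{-k}$ of the permutations have $r=0$. For each of these, the integral is $\dim(E\otimes E)^G\ge(e/w)^2$.

Now let $r\ge1$. For a unit vector $u\in(\mathbb R^d)^{\otimes r}$, define $J_uy=u\otimes y$. Then $\|\Pi_EJ_u\|_F^2=e\langle u,\rho_ru\rangle\le ew^{-3}$. For unit vectors $u$ and $u'$, Cauchy–Schwarz gives
$$|\langle u,R_r^gu'\rangle|=\big|\operatorname{tr}(J_u^\top\Pi_E\,g^{\otimes j}\,\Pi_EJ_{u'})\big|\le ew^{-3}.$$
The trace norm of $R_r^g$ is at most $e$, so $|\operatorname{tr}((R_r^g)^2)|\le e^2w^{-3}$. For large $D$ we conclude that
$$\operatorname{tr}\Omega\ge e^2(4^{-k}w^{-2}-w^{-3})\ge\frac{e^2}{2\cdot4^kw^2}.$$

*Step 3: flatness.* By convexity of positive quadratic forms,
$$\Omega\preceq\Pi(\Pi_E\otimes\Pi_E)\Pi\preceq\frac1{(2j)!}\sum_\pi\pi^\top(\Pi_E\otimes\Pi_E)\pi .$$
Take the partial trace of a summand onto $r\ge1$ factors. Up to reordering, it is $e^2\rho_{r_1}\otimes\rho_{r_2}$ with $r_1+r_2=r$, where $\rho_0=1$. Its norm is at most $e^2w^{-3}$.

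Hence, for large $D$, the operator $\Sigma=\Omega/\operatorname{tr}\Omega$ satisfies
$$\|\Sigma_r\|_{\rm op}\le\frac{2\cdot4^k}w\le D^{-b/2},\qquad\|\Sigma\|_{\rm op}\le\frac{2\cdot4^kw^2}{e^2}\le CD^{-2+8\tau/5}\le D^{-2+2\tau}.$$
The lemma follows with $\beta=b/4$. ∎

We now prove the results of Section 4. Since $n^*\ge1$, we may always assume that the claimed lower bound, without its constant $c$, is sufficiently large.

*Proof of Theorem 3.* Proposition 1 gives the upper bound.

By genericity we can choose $\lambda>\delta$ with $\lambda^2K<1$ and with the following further property. If $\omega>\delta^2$, then $\lambda^2\le\omega$. If $\omega<\delta^2$, then $(\lambda^2-\omega)K'<1$. Let $\psi$ be a test based on $n\le c\min(D_K^\perp,D_{K'})^{1/2}$ observations, and put $q=\mathbb E_{0,\sigma^2+\lambda^2}\psi$.

As $D_K^\perp$ is large, so is $d$. By (A), the orthogonal complement of $(\mathcal S^K)^G$ in $\mathcal S^K$ has dimension at least
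$$D_K^\perp-Kd^{K-1}\ge D_K^\perp/2\ge d^{K-1+\beta/2}.$$
Apply Lemma 11(1) and Proposition 10(b) with $s=\sigma$. They give an alternative under which $\psi$ rejects with probability at most $q+1/5$.

If $\omega>\delta^2$, the model with $f=0$ and variance $\sigma^2+\lambda^2$ belongs to $H_0$, and its rejection probability is $q$. If $\omega<\delta^2$, use (B) and Lemma 11(2). Apply Proposition 10(a) with order $K'$, amplitude $\sqrt{\lambda^2-\omega}$ and $s^2=\sigma^2+\omega$. This gives a null model with rejection probability at least $q-1/5$.

In both cases the two errors sum to at least $3/5$. ∎

*Proof of Corollary 4.* By Burnside's lemma, $M_k=\mathrm{orb}_k$. Also $m_k$ is the number of orbits on multisets of size $k$, so $m_k\ge\mathrm{orb}_k/k!$. Thus $D_k\asymp\mathrm{orb}_k$, and (B) holds with a constant depending only on $K'$.

Next, $D_K^\perp$ is the number of multisets of size at most $K$ minus the number of their orbits. It therefore lies between $h/2$ and $h$, where $h$ counts those multisets that $G$ does not fix. Each of them contains a moved coordinate, so $h\le K\ell d^{K-1}$.

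Conversely, for each moved coordinate $i$ choose $i'\ne i$ in its orbit. A $K$-element set that contains $i$ but not $i'$ is not fixed. Hence $h\ge\frac\ell K\binom{d-2}{K-1}$. Together with $D_K^\perp\ge1$, this gives $D_K^\perp\asymp\ell d^{K-1}$. So (A) holds after decreasing $\beta$, and Theorem 3 applies. ∎

*Proof of Theorem 5.* We have $\lambda^2k\le1-\tau^2$. Choose $\tau_1\in(0,1)$ with
$$(1+\tau_1)\sqrt{1-\tau^2}<1,\qquad\sqrt{1+\tau}\,(1-6\tau_1)>1 .$$
For $\delta\le\delta_0(\tau)$ we then have $k\ge1$, and
$$\lambda\big(\Lambda(\tau_1)+(1+\tau_1)\sqrt k\big)<1,\qquad\lambda(1-6\tau_1)>\delta .$$
Let $\psi$ be a test whose sample size is below the claimed bound, and put $q=\mathbb E_{0,\sigma^2+\lambda^2}\psi$.

Either $(\mathcal S^k)^G$ or its orthogonal complement in $\mathcal S^k$ has dimension at least $d^k/(2\,k!)$. For large $d$, Lemma 11(1) shows that the normalised projection onto that space is flat. Apply Proposition 10(c) with $\tau_1$ in the first case, and Proposition 10(b) in the second, both with $s=\sigma$. This gives an alternative with rejection probability at most $q+1/5$.

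If $\omega\ge\lambda^2$, pure noise of variance $\sigma^2+\lambda^2$ belongs to $H_0$. Otherwise, Lemma 12 supplies a flat operator on invariant tensors, of order at most $2j$ and with $\sqrt N=D_j^{1-\tau}$. Since $2j(\lambda^2-\omega)<1$, Proposition 10(a) applies with amplitude $\sqrt{\lambda^2-\omega}$ and $s^2=\sigma^2+\omega$.

In either case some null model has rejection probability at least $q-1/5$. The errors again sum to at least $3/5$. ∎

*Proof of Corollary 6.* For part 1, if every $D_j$ is bounded, then so is $n^*$ by Proposition 1. If some $D_j$ is unbounded, apply Theorem 5(2) with $\tau=1/2$ and $\delta$ small enough that $2j\lambda^2<1$.

For part 2, Proposition 1 gives an exponent of at most $1/(2\delta^2)$. If $\omega>0$ is fixed, Theorem 5(1) applies for small $\delta$. If $G_d$ acts only on two coordinates, then $D_j\ge\binom{d-2+j}j$. Theorem 5(2), with $\omega=0$ and $j=\lfloor k/2\rfloor$, then gives $n^*\ge c\,d^{(1-\tau)\lfloor k/2\rfloor}$. In both cases, let $\delta\to0$ and then $\tau\to0$. ∎
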